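# Extremiles versus expected shortfall: The sampling cost of least squares risk assessment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Extremiles are least squares analogues of quantiles, but their loss function involves the unknown distribution and so cannot score a forecast. This paper asks which risk measures become genuine least squares targets when the units of a heterogeneous population can be sampled repeatedly, with $n$ draws in total. For losses in $[0,1]$ and any continuous distortion, averaging one sequential statistic per unit is shown to estimate the average risk as accurately, in the minimax sense and up to a universal constant, as any adaptive procedure. The rate $n^{-1/2}$ is attainable if and only if the risk measure is exactly the mean of such a statistic with bounded second moment and bounded expected sample size. Every extremile has this property. Expected shortfall does not: its minimax error has exact order $\sqrt{\log n/n}$. This is the worst order for spectral risk measures with a bounded spectrum, while the worst order for Lipschitz distortions is $\log n/\sqrt n$. For nested simulation with a bounded inner variable and no assumption on the scenarios, it follows that the multilevel cost $\varepsilon^{-2}\log^2(1/\varepsilon)$ is optimal over Lipschitz payoffs, and that the optimal cost over convex Lipschitz payoffs is $\varepsilon^{-2}\log(1/\varepsilon)$.

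## 1 Introduction

Let $Y$ be a loss with distribution function $F$. For $1/2\le\tau<1$, put $r=r(\tau)=\log(1/2)/\log\tau$. When $F$ is continuous, Daouia *et al.* (2019) define the $\tau$th extremile by

$$\xi_\tau=\operatorname{argmin}_\theta\,\mathbb E\left\{r\,F(Y)^{r-1}\left[(Y-\theta)^2-Y^2\right]\right\}.\tag{1}$$

It is the mean of the distribution $F^r$, whose median is the quantile $q_\tau$. Like expected shortfall (ES), it is a coherent and comonotonically additive risk measure.

Criterion (1) differs from the expectile criterion of Newey and Powell (1987) in one important respect. It depends on $F$, so it cannot be evaluated from a forecast and an outcome. Daouia *et al.* (2019) end on this difficulty. Among spectral risk measures only the mean is elicitable (Ziegel, 2016), and the joint scores of Fissler and Ziegel (2016), which cover ES, do not cover extremiles. On this account ES looks the easier of the two to assess.

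The question changes when a situation can be replicated, as in a simulation model or a designed experiment. Casalaina-Martin *et al.* (2017) study losses that use a fixed number of independent outcomes. Such losses elicit polynomial distortions (Han *et al.*, 2025), including the extremiles with integer $r$; see also Cao *et al.* (2026). With a bounded number of outcomes, however, squared error can elicit only polynomial distortions.

We let the number of replicates depend on the data and charge one unit for each draw. Let $R_n$ be the minimax error for the average risk of a population, over all adaptive procedures that make $n$ draws. For losses in $[0,1]$, we determine $R_n$ up to a universal constant, through a variational formula, for every continuous distortion. We deduce that the parametric rate is equivalent to exact elicitability by least squares. We then obtain the following orders, each with matching upper and lower bounds.

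| Risk measure | Order of $R_n$ | Draws for accuracy $\varepsilon$ |
|---|---|---|
| Extremile of any fixed level | $1/\sqrt n$ | $\varepsilon^{-2}$ |
| ES, and the worst bounded spectrum | $\sqrt{\log n/n}$ | $\varepsilon^{-2}\log(1/\varepsilon)$ |
| The worst Lipschitz distortion | $\log n/\sqrt n$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ |

With replication, then, every extremile is strictly easier to assess than ES.

The closest earlier results come from simulation. Randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015) gives unbiased estimators of smooth functions of a mean with finite variance and finite expected cost (Blanchet and Glynn, 2015). For Lipschitz functions, the unbiased estimators of Syed and Wang (2023) have finite moments of order below two, and multilevel Monte Carlo costs $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ (Giles, 2015). For payoffs with a kink, the cost falls to $O(\varepsilon^{-2})$ if few scenarios lie near the kink (Bujok *et al.*, 2015; Giles and Goda, 2019). We know of no earlier result that removes a logarithm without such an assumption, or that proves either logarithm necessary.

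Two further ideas are borrowed. The duality between two-point bounds and additive estimators goes back, for a fixed experiment, to Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). The reduction of an adaptive experiment on many coins to the information per toss of a single coin appears in Lee and Valiant (2021), who estimate the proportion of coins in one of two separated groups.

Section 2 introduces least squares surrogates and constructs one for each extremile. Section 3 contains the minimax theory, and Section 4 applies it to nested simulation. Section 5 discusses what remains open. The proofs are collected in the Supplementary Material that follows.

## 2 The class of least squares surrogates

### 2.1 Definition and motivation

Let $\mathcal P$ be the set of distributions on $[0,1]$. For a continuous $g:[0,1]\to\mathbb R$, set

$$\rho_g(F)=\int_0^1 g(1-F(y))\,dy,\qquad F\in\mathcal P.$$

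We call $g$ a distortion if it is nondecreasing with $g(0)=0$ and $g(1)=1$. The risk measure is spectral if $g(p)=\int_{1-p}^1J(t)\,dt$ for a nondecreasing probability density $J$ on $(0,1)$, called its spectrum. The extremile and ES of level $\tau$ correspond to

$$g^{\rm ex}_\tau(p)=1-(1-p)^{r(\tau)}\qquad\text{and}\qquad g^{\rm ES}_\tau(p)=\min\{p/(1-\tau),1\}.$$

Extremiles of level $\tau<1/2$ are obtained by reflecting $Y$, so we only treat $\tau\ge1/2$.

Let $Y_1,Y_2,\dots$ be independent draws from $F$, and let $W$ be independent auxiliary randomness with a known law. A *surrogate* consists of an almost surely finite stopping time $N\ge0$ for the filtration $\sigma(W,Y_1,\dots,Y_i)$, and a real statistic $T$ of $(W,Y_1,\dots,Y_N)$. Its bias, second moment and cost are

$$b=\sup_{F\in\mathcal P}|\mathbb E_FT-\rho_g(F)|,\qquad v=\sup_{F\in\mathcal P}\mathbb E_FT^2,\qquad c=\sup_{F\in\mathcal P}\mathbb E_FN.$$

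We say that $\rho_g$ is *least squares elicitable* if some surrogate has $b=0$ and finite $v$ and $c$. In that case

$$\rho_g(F)=\operatorname{argmin}_\theta\,\mathbb E_F(T-\theta)^2,$$

and this loss, unlike (1), is observable.

### 2.2 An exact surrogate for extremiles

If $r$ is an integer, the maximum of $r$ draws is an unbiased surrogate for $\xi_\tau$. Otherwise $N$ must be unbounded, because a bounded $N$ makes $\mathbb ET$ a polynomial in $p$ under Bernoulli($p$) draws.

Write $r=k+\alpha$, with $k$ an integer and $0<\alpha<1$. Let $M$ be the maximum of $k$ draws, and continue with fresh draws $Y_1',Y_2',\dots$. If $Y_i'\le M$, stop and return $Z=M$. If $Y_i'>M$, stop with probability $\alpha/i$ and return $Z=\min(Y_1',\dots,Y_i')$.

**Proposition 1** *For every distribution $F$ on $\mathbb R$, the output $Z$ has distribution function $F^r$. Moreover $\mathbb EZ^2\le r\,\mathbb EY^2$ and $\mathbb EN\le k+k/(r-1)$. In particular, every extremile is least squares elicitable, with cost at most $r+2$ when $r\ge2$.*

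The probabilities $\alpha/i$ are the hazard rates of the distribution of Sibuya (1979), and are familiar from Bernoulli factories for $p^\alpha$ (see Mendo, 2019). That distribution has infinite mean. It is the comparison with $M$ that makes the cost uniformly bounded here. When $Y$ is integrable, $Z$ has mean $\xi_\tau$ and median $q_\tau$, so least squares regression of $Z$ on covariates is extremile regression of $Y$.

## 3 Estimation of average risk

A population is a probability distribution $\Pi$ on $\mathcal P$. Its units $F_1,F_2,\dots$ are drawn independently from $\Pi$ and are not observed. At each of at most $n$ steps, a procedure selects a unit, new or already visited, and receives a fresh draw from it. The selection may be randomized and may depend on everything seen so far. The target is

$$\theta(\Pi)=\int\rho_g(F)\,\Pi(dF).$$

Let $R_n(g)$ be the infimum of those $\varepsilon$ for which some procedure satisfies $\mathbb P(|\widehat\theta-\theta(\Pi)|>\varepsilon)\le1/4$ for every $\Pi$.

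This is the basic problem behind forecast comparison. If $x,x'\in[0,1]$ are rival forecasts for a unit, then $(x-T)^2-(x'-T)^2$ estimates the difference of their squared errors with bias at most $2b$. Conversely, for the constant forecasts $1$ and $0$, the difference of mean squared errors is $1-2\theta(\Pi)$.

Throughout, $C$ denotes a universal positive constant whose value may change from line to line.

### 3.1 Arbitrary continuous distortions

The simplest procedures average one surrogate over independent units. Their accuracy is measured by

$$A_n(g)=\inf\left\{b+\sqrt{vc/n}\right\},$$

where the infimum runs over surrogates with finite $v$ and $c$.

The obstruction to estimation can be described with coins alone. For a binary word $w$ with $i$ ones and $j$ zeros, write $|w|=i+j$ and $p[w]=p^i(1-p)^j$. For a finite signed measure $\eta$ on $[0,1]$, write $\eta[w]=\int p[w]\,\eta(dp)$. A *tree* is a finite set $\mathcal T$ of words that contains exactly one prefix of each infinite binary sequence. Trees are the bounded, nonrandomized stopping rules.

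Call $(\pi,\eta)$ *$n$-admissible* if $\pi$ is a probability measure on $[0,1]$, $|\eta|\le\pi/2$, and

$$\chi^2_{\mathcal T}:=\sum_{w\in\mathcal T}\frac{\eta[w]^2}{\pi[w]}\ \le\ \frac1n\sum_{w\in\mathcal T}|w|\,\pi[w]=:\frac{\ell_{\mathcal T}}n\qquad\text{for every tree }\mathcal T,\tag{2}$$

with $0/0=0$. In words, no stopping rule gains more than $1/n$ of information about the perturbation $\eta$ per toss. The tree consisting of the empty word forces $\eta$ to have total mass zero. Put

$$\Omega_n(g)=\sup\left\{\int g\,d\eta:\ (\pi,\eta)\text{ is $n$-admissible}\right\}.$$

**Theorem 1** *For every continuous $g$ and every $n\ge1$,*

$$\tfrac14\,\Omega_n(g)\ \le\ R_n(g)\ \le\ 8A_n(g)\ \le\ 32\,\Omega_n(g).$$

Thus revisiting units, sharing information between them and aggregating nonlinearly can gain at most a constant factor. At the parametric rate the bias can be removed altogether.

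**Theorem 2** *For a continuous $g$, the following are equivalent:*

*(i) $\liminf_{n\to\infty}\sqrt n\,R_n(g)<\infty$;*

*(ii) $\sup_n\sqrt n\,R_n(g)<\infty$;*

*(iii) $\rho_g$ is least squares elicitable.*

### 3.2 Spectral risk measures

Suppose that $g$ is absolutely continuous with a derivative of bounded variation. Let $\mu=-g''$, a finite signed measure on $(0,1)$. For a bounded spectrum $J$, the measure $\mu$ is the image of $dJ$ under $t\mapsto1-t$. For ES it is a single atom.

**Theorem 3** *(i) For every $n\ge1$,*

$$\sqrt n\,R_n(g)\le C\left\{\|g\|_\infty+\sup_{0\le p\le1}\int\sqrt{\log\frac{e}{|p-t|\vee n^{-1}}}\ |\mu|(dt)\right\}.$$

*(ii) If $g$ is also concave, then for every $p\in(0,1)$, with $s=p(1-p)$,*

$$\sqrt n\,R_n(g)\ge\frac1C\Bigg\{s\sum_{j\ge1:\ 8^j\le ns}\mu\big([p-2^{-j-1}s,\ p+2^{-j-1}s]\big)^2\Bigg\}^{1/2}.$$

The sequential information inequality of Wolfowitz (1947) involves only the slope of $g$. Part (ii) adds up its curvature over all scales.

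The idea behind part (i) is as follows. A unit lying at a kink contributes both cost and variance to each of the roughly $\log n$ levels of a multilevel estimator. We guard each level by a sequential test. A unit then contributes variance to only a bounded number of levels, apart from a summable remainder.

To describe the consequences, consider the condition

$$J(t')-J(t)\le K\{\log(e/(t'-t))\}^{-\beta},\qquad0<t<t'<1,\tag{3}$$

for some $K<\infty$ and $\beta>0$.

**Corollary 1** *Let $\rho_g$ be spectral with bounded spectrum $J$.*

*(i) Always $R_n(g)=O(\sqrt{\log n/n})$. This order is exact if $J$ has a jump in $(0,1)$, and then $\rho_g$ is not least squares elicitable. If $J$ has no jump, then $R_n(g)=o(\sqrt{\log n/n})$.*

*(ii) If (3) holds with $\beta>1/2$, then $\rho_g$ is least squares elicitable. If it holds with $\beta<1/2$, then $R_n(g)=O((\log n)^{1/2-\beta}/\sqrt n)$.*

*(iii) For each $\beta\in(0,1/2]$, some spectrum satisfying (3) gives a risk measure that is not least squares elicitable. For $\beta<1/2$, it attains the order in (ii).*

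### 3.3 Large extremiles and large expected shortfalls

The gap between the two risk measures persists at all intermediate levels, where $\tau\to1$ and $n(1-\tau)\to\infty$.

**Theorem 4** *If $3/4\le\tau<1$ and $n(1-\tau)\ge16$, then*

$$R_n(g^{\rm ex}_\tau)\asymp\frac1{\sqrt{n(1-\tau)}}\qquad\text{and}\qquad R_n(g^{\rm ES}_\tau)\asymp\sqrt{\frac{\log\{n(1-\tau)\}}{n(1-\tau)}},$$

*with universal constants in both directions. For each fixed $\tau\in[1/2,1)$, the error $R_n(g^{\rm ex}_\tau)$ has exact order $n^{-1/2}$.*

### 3.4 Distortions without concavity

Bounded spectra correspond to concave Lipschitz distortions. Dropping concavity, and with it coherence, costs a second logarithm in the number of draws.

**Theorem 5** *If $g(0)=0$ and $g$ is Lipschitz with constant $K$, then $R_n(g)\le CK\log(en)/\sqrt n$. There is a distortion $g$ with Lipschitz constant at most $2$ such that $R_n(g)\ge\log n/(C\sqrt n)$ for all $n\ge25$.*

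The upper bound is the standard multilevel estimate. The content of the theorem is the lower bound, which holds against all adaptive procedures.

## 4 Connection with nested simulation

In nested simulation one generates a scenario and then simulates losses conditionally on it (Gordy and Juneja, 2010). The inner sample size may be chosen adaptively (Broadie *et al.*, 2011; Giles and Haji-Ali, 2019). Suppose that the inner variable lies in $[0,1]$ and that a scenario is known only through its inner draws. This is the experiment of Section 3 with the target

$$\int g(\mathbb E_FY)\,\Pi(dF).$$

Let $R_n'(g)$ be the corresponding minimax error.

**Proposition 2** *For every continuous $g$ and $n\ge1$, we have $\Omega_n(g)/4\le R_n'(g)\le32\,\Omega_n(g)$.*

All the orders of Section 3 therefore apply to $R'_n$. For fixed $t\in(0,1)$, the stop-loss payoff $g(p)=(p-t)_+$ needs a number of draws of exact order $\varepsilon^{-2}\log(1/\varepsilon)$, by Theorem 3 applied to $-g$. The same order suffices for every convex Lipschitz payoff. By Theorem 5, some Lipschitz payoff needs order $\varepsilon^{-2}\log^2(1/\varepsilon)$.

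## 5 Discussion

Auxiliary forecasts and replicated outcomes favor opposite kinds of spectra. The construction of Fissler and Ziegel (2016) applies to step functions with finitely many jumps. Least squares with replicates excludes every jump, but accepts every bounded spectrum with a mild modulus of continuity.

The results have definite limits. They require conditionally independent replicates, and so do not provide a backtest from one outcome per period. The minimax bounds concern bounded losses, although Proposition 1 does not. The negative result for ES concerns least squares and average risk, and is consistent with its joint elicitability with a quantile.

Finally, the exact criterion in Theorems 1 and 2 is variational, and the two explicit bounds of Theorem 3 do not agree for every spectrum. For the example used at $\beta=1/2$, they place $\sqrt nR_n$ between orders $\sqrt{\log\log n}$ and $\log\log n$. We have not found an explicit necessary and sufficient smoothness condition.

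## Supplementary Material

### A.1 Three elementary devices

A *coin surrogate* is a surrogate for Bernoulli($p$) draws with target $g(p)$, the suprema in $b,v,c$ being taken over $p\in[0,1]$. Since $\rho_g(\mathrm{Bernoulli}(p))=g(p)$, every surrogate restricts to a coin surrogate.

*Random threshold.* Draw one uniform variable $U$ on $[0,1]$ and apply a coin surrogate to the indicators $\mathbb 1(Y_i>U)$. Given $U$, these are independent Bernoulli$(1-F(U))$ variables. Averaging over $U$ gives a surrogate on $\mathcal P$ whose $b,v,c$ are no larger. It is therefore enough to construct coin surrogates.

*Thinning.* Run a surrogate with probability $\lambda\in(0,1]$ and return $T/\lambda$; otherwise return $0$. This changes $(b,v,c)$ into $(b,v/\lambda,\lambda c)$.

*Mixing.* Let $(T_z,N_z)$ be a measurable family of coin surrogates, and let $\Lambda$ be a finite measure on the indices $z$, with mass $|\Lambda|>0$. Draw $z$ from $\Lambda/|\Lambda|$ and return $|\Lambda|T_z$. If the two suprema below are finite, the result has mean $\int\mathbb E_pT_z\,d\Lambda$ and

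$$vc\le\Big(\sup_p\int\mathbb E_pT_z^2\,d\Lambda\Big)\Big(\sup_p\int\mathbb E_pN_z\,d\Lambda\Big).\tag{A.1}$$

### A.2 Proof of Proposition 1

Let $G\ge1$ be independent of the draws, with $\mathbb P(G>i)=\prod_{l=1}^i(1-\alpha/l)$. The binomial series gives

$$\sum_{i\ge0}\mathbb P(G>i)z^i=(1-z)^{\alpha-1},\qquad\mathbb Ez^G=1-(1-z)^\alpha.$$

The rule returns $Z=\max(M,\min_{i\le G}Y_i')$. Hence $\mathbb P(Z\le y)=F(y)^kF(y)^\alpha$. The density of $F^r$ with respect to $F$ is at most $r$, which gives the moment bound.

More than $i$ additional draws are made exactly when $G>i$ and $Y_1',\dots,Y_i'>M$. Therefore $\mathbb EN=k+\mathbb E[F(M)^{\alpha-1}]$. The variable $F(M)$ stochastically dominates the maximum of $k$ uniform variables, so

$$\mathbb E[F(M)^{\alpha-1}]\le\int_0^1u^{\alpha-1}ku^{k-1}\,du=\frac k{r-1}.\qquad\square$$

### A.3 Proof of Theorem 1

**Step 1: $R_n\le8A_n$.** Take a surrogate with finite $v$ and $c$. If $c=0$, its mean is a known constant and $R_n\le b$. Otherwise choose an integer $k\ge n/(8c)$ and thin with $\lambda=n/(8ck)$. Run the thinned surrogate on $k$ independent units, abandoning the run if the budget is exhausted.

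A complete run makes at most $n/8$ draws on average, so it exceeds the budget with probability at most $1/8$. The average of its $k$ outputs has bias at most $b$ and variance at most $v/(\lambda k)=8vc/n$. By Chebyshev's inequality, its error exceeds $b+8\sqrt{vc/n}$ with probability at most $1/8$.

**Step 2: $R_n\ge\Omega_n/4$.** Let $(\pi,\eta)$ be admissible. Consider the two populations of Bernoulli laws whose parameters have distributions $\pi$ and $\pi+\eta/2$. Fix the auxiliary randomness of a procedure, and let $P_0,P_1$ be the two laws of its observations.

Give each unit an infinite tape of tosses, and let $w_i$ be the word eventually read from tape $i$. The likelihood ratio $dP_1/dP_0$ equals $\prod_i(1+x_i)$, where

$$x_i=\frac{\eta[w_i]}{2\pi[w_i]},\qquad|x_i|\le\frac14.$$

Condition on all tapes except the $i$th. A run that reads the word $w$ from that tape is unchanged if the tape is modified after $w$. So the possible values of $w_i$ form a tree $\mathcal T$. Under $P_0$, the word $w\in\mathcal T$ has conditional probability $\pi[w]$. Since $\sum_{w\in\mathcal T}\eta[w]=0$, condition (2) gives

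$$\mathbb E_0x_i=0,\qquad\mathbb E_0x_i^2\le\frac{\mathbb E_0|w_i|}{4n}.$$

Now use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$, together with $\sum_i|w_i|\le n$. The Kullback–Leibler divergence of $P_0$ from $P_1$ is at most $1/4$. By Pinsker's inequality, their total variation distance is at most $8^{-1/2}<1/2$. This bound survives averaging over the auxiliary randomness.

The two targets differ by $\frac12\int g\,d\eta$. An accuracy $\varepsilon<\frac14\int g\,d\eta$ would give an event with probability at least $3/4$ under one law and at most $1/4$ under the other. This is impossible.

**Step 3: $A_n\le4\Omega_n$.** Let $\mathcal K$ be the set of pairs $(\pi,\eta)$ with $\pi$ a probability measure and $|\eta|\le\pi/2$. It is convex and compact for weak convergence.

Consider finite lists of weights $\lambda_l>0$, trees $\mathcal T_l$ with stopping times $N_l$, and functions $T_l:\mathcal T_l\to\mathbb R$. Each list defines two polynomials,

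$$u(p)=\sum_l\lambda_l\mathbb E_pT_l,\qquad a(p)=\sum_l\lambda_l\left\{\mathbb E_pT_l^2+\mathbb E_pN_l/n\right\}.$$

The pairs $(u,a)$ form a convex cone $\mathcal C$ in $C[0,1]^2$. On $\mathcal C\times\mathcal K$, set

$$\Phi=\int(g-u)\,d\eta+\frac12\int a\,d\pi.$$

We use the minimax theorem of Sion (1958). For a function that is affine and continuous in each argument on a product of convex sets, one of them compact, it allows the infimum and supremum to be interchanged.

For one tree, minimizing over each value $T(w)$ gives

$$\inf_T\sum_{w\in\mathcal T}\left\{-T(w)\eta[w]+\tfrac12T(w)^2\pi[w]\right\}+\frac{\ell_{\mathcal T}}{2n}=\frac12\left(\frac{\ell_{\mathcal T}}n-\chi^2_{\mathcal T}\right).$$

The weights are arbitrary. Hence $\inf_{\mathcal C}\Phi$ equals $\int g\,d\eta$ if $(\pi,\eta)$ is admissible, and $-\infty$ otherwise. In the other order, $\sup_{\mathcal K}\Phi=\frac12\max_p\{|g(p)-u(p)|+a(p)\}$.

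So for every $\Omega>\Omega_n(g)$, some list satisfies $|g-u|+a\le2\Omega$ on $[0,1]$. Mixing its members gives $b\le2\Omega$ and, by (A.1), $vc\le(2\Omega)(2n\Omega)$. Thus $A_n(g)\le4\Omega$. $\square$

### A.4 Proof of Theorem 2

Theorem 1 gives (iii)$\Rightarrow$(ii), and (ii)$\Rightarrow$(i) is trivial.

Assume (i). Since $A_n\le16R_n$, there is a sequence of coin surrogates with $b\to0$ and $vc$ bounded. If $c>1$, thin to cost one. If $0<c\le1$, average $\lceil1/c\rceil$ independent runs on the same coin. If $c=0$, replace $T$ by its mean. In each case the new cost is at most $2$, and the new second moment is at most $vc+(\|g\|_\infty+b)^2\le V$, for a constant $V$.

For the $l$th surrogate and a word $w$, fix the first tosses to be $w$ and average over the auxiliary randomness only, to define

$$\sigma_l(w)=\mathbb P(N=|w|),\qquad u_l(w)=\mathbb E[T\,\mathbb 1(N=|w|)].$$

The sum of $\sigma_l$ over the prefixes of any word is at most one. For every $p$,

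$$\sum_w|w|\,\sigma_l(w)\,p[w]\le2,\qquad\sum_w\frac{u_l(w)^2}{\sigma_l(w)}\,p[w]\le V,\tag{A.2}$$

the second bound by the Cauchy–Schwarz inequality.

Taking $p=1/2$ shows that $u_l(w)^2\le2^{|w|}V\sigma_l(w)$. A diagonal subsequence therefore has limits $\sigma(w)$ and $u(w)$ for all $w$, with $u(w)=0$ whenever $\sigma(w)=0$. By Fatou's lemma, the limits satisfy (A.2). Also, uniformly in $l$,

$$\sum_{|w|>m}\sigma_l(w)p[w]\le\frac2m,\qquad\sum_{|w|>m}|u_l(w)|\,p[w]\le\sqrt{\frac{2V}m}.$$

It follows that $\sum_w\sigma(w)p[w]=1$ and $\sum_wu(w)p[w]=g(p)$.

Draw a uniform variable $U$. Stop at the first observed word $w$ for which the sum of $\sigma$ over the prefixes of $w$, including $w$ itself, exceeds $U$. Return $u(w)/\sigma(w)$. This rule stops at $w$ with probability $\sigma(w)p[w]$. It is therefore an unbiased coin surrogate with $v\le V$ and $c\le2$. $\square$

### A.5 Proof of Theorem 3(i)

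The first lemma is the construction of Blanchet and Glynn (2015), with the scale made explicit.

**Lemma 1** *Let $0<h\le1$, and let $\psi\in C^2[0,1]$ satisfy $|\psi|\le1$ and $|\psi''|\le h^{-2}$. Then $\psi(p)$ has an unbiased coin surrogate with $\mathbb E_pT^2\le C$ and $\mathbb EN\le Ch^{-2}$, where $N$ is independent of the tosses.*

*Proof.* Let $n_0=\lceil h^{-2}\rceil$, and let $\Delta_0$ be $\psi$ of the mean of $n_0$ tosses. For $l\ge1$, split $n_02^l$ tosses into two halves with means $\bar p',\bar p''$, and put

$$\Delta_l=\psi\Big(\frac{\bar p'+\bar p''}2\Big)-\frac{\psi(\bar p')+\psi(\bar p'')}2.\tag{A.3}$$

The expectations telescope, so $\sum_l\mathbb E_p\Delta_l=\psi(p)$. Since $|\Delta_l|\le h^{-2}(\bar p'-\bar p'')^2/8$, we have $\mathbb E_p\Delta_l^2\le C4^{-l}$. Mix the statistics $2^{3l/2}\Delta_l$ with weights $2^{-3l/2}$. $\square$

The next lemma makes the second moment exponentially small away from the support of $\psi$, without raising the cost there.

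**Lemma 2** *Let $\psi$ be as in Lemma 1 and vanish outside $[x-h,x+h]$, where $x\in[-1,2]$. For each $L\ge1$, there is an unbiased coin surrogate for $\psi(p)$ such that*

$$\begin{aligned}\mathbb E_pT^2&\le C,&\mathbb E_pN&\le CL/h^2&&\text{if }|p-x|\le4h,\\ \mathbb E_pT^2&\le Ce^{-L},&\mathbb E_pN&\le C/(h|p-x|)&&\text{if }|p-x|>4h.\end{aligned}$$

*Proof.* Let $B_1,B_2,\dots$ be the tosses and $m=\lceil L/h^2\rceil$. Define a test that stops and fails at the first $i\le m$ with

$$\Big|\sum_{l\le i}(B_l-x)\Big|>\frac1h+2hi,$$

and passes at time $m$ if there is no such $i$. Let $a(p)$ be its probability of passing and $\zeta\le m$ its duration.

By Hoeffding's lemma, the two processes $\exp\{\pm8h\sum_{l\le i}(B_l-p)-8h^2i\}$ are supermartingales. If $|p-x|\le h$, failure requires one of them to exceed $e^8$. Hence $a(p)\ge1-2e^{-8}>1/2$ on the support of $\psi$.

Now let $d=|p-x|>4h$; by symmetry assume $p>x$. Passing requires $\sum_{l\le m}(B_l-p)\le-hm$, so $a(p)\le e^{-2h^2m}\le e^{-L}$. The walk $\sum_{l\le i}(B_l-x)-2hi$ has drift at least $d/2$, and it is at most $1/h+2$ at time $\zeta$. Wald's identity gives $\mathbb E_p\zeta\le6/(hd)$.

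Fix $\varphi\in C^2[0,1]$ with $\varphi(a)=1/a$ on $[1/2,1]$. Run the test once, and return $0$ if it fails. If it passes, return the product of two independent statistics computed from fresh tosses:

- an unbiased surrogate for $\psi(p)$, from Lemma 1;
- an unbiased surrogate for $\varphi(a(p))$, from Lemma 1 applied to a constant multiple of $\varphi$, with the outcomes of further independent tests serving as tosses.

The mean is $a(p)\varphi(a(p))\psi(p)=\psi(p)$, and the second moment is at most $Ca(p)$. The expected number of tosses is at most $C\{\mathbb E_p\zeta+a(p)h^{-2}\}$. This is at most $C\,\mathbb E_p\zeta$, because a passing test lasts $m\ge h^{-2}$ tosses. $\square$

We now decompose the kink. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and zero outside $(-1,1)$. The function $\psi(u)=|u|\{\chi(u)-\chi(2u)\}$ is smooth and supported in $\{1/4\le|u|\le1\}$. With $m=\lceil\log_2n\rceil$,

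$$|u|=|u|\{1-\chi(u)\}+\sum_{j=0}^m2^{-j}\psi(2^ju)+|u|\chi(2^{m+1}u).$$

The function $g(p)+\frac12\int|p-t|\,\mu(dt)$ is affine. Writing $\|\mu\|$ for the total variation of $\mu$, we obtain

$$\Big|g(p)-g_0(p)+\frac12\sum_{j=0}^m2^{-j}\int\psi(2^j(p-t))\,\mu(dt)\Big|\le\frac{\|\mu\|}n,\tag{A.4}$$

where $g_0$ is smooth, $|g_0|+|g_0''|\le CK_0$ on $[0,1]$, and $K_0=\|g\|_\infty+\|\mu\|$. We may assume $K_0>0$.

Use a fixed smooth partition of unity to split $\psi$ into finitely many pieces. Take each piece supported in an interval of radius $1/32$ whose center $x$ satisfies $1/4\le|x|\le1$. Apply Lemma 2 to constant multiples of the rescaled pieces, with $h=2^{-j}/32$ and $L=j+1$, and add the results.

If $|u-x|\le1/8$, then $1/8\le|u|\le2$. Otherwise $|u-x|\ge\max(1,|u|)/16$. We therefore obtain unbiased surrogates $(T_{t,j},N_{t,j})$ for $\psi(2^j(p-t))$, measurable in $t$, with

$$\mathbb E_pT_{t,j}^2\le C(I_j+e^{-j}),\qquad\mathbb E_pN_{t,j}\le C4^j\Big\{(j+1)I_j+\frac1{\max(1,2^j|p-t|)}\Big\},$$

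where $I_j=\mathbb 1(1/8\le2^j|p-t|\le2)$.

Mix the statistics

$$-\tfrac12\,\frac{d\mu}{d|\mu|}(t)\,2^j\sqrt{j+1}\ T_{t,j}\qquad\text{with weights}\qquad\frac{4^{-j}}{\sqrt{j+1}}\,|\mu|(dt),\quad0\le j\le m.$$

Include one more component, of weight $K_0$, which is unbiased for $g_0/K_0$ by Lemma 1. By (A.4), the bias is at most $\|\mu\|/n$. Each of the two integrals in (A.1) is at most

$$CK_0+C\int\sum_{j=0}^m\Big\{\sqrt{j+1}\,(I_j+e^{-j})+\frac1{\sqrt{j+1}\,\max(1,2^j|p-t|)}\Big\}\,|\mu|(dt).$$

Put $\ell=\log\{e/(|p-t|\vee n^{-1})\}\ge1$. At most five of the $I_j$ are nonzero, and these have $j+1\le C\ell$. The indices $j\le m$ with $2^j|p-t|\le1$ also satisfy $j+1\le C\ell$, and beyond them the last term decays geometrically. So the sum is at most $C\sqrt\ell$.

Hence $\sqrt{vc}\le C\{\|g\|_\infty+\sup_p\int\sqrt\ell\,d|\mu|\}$, and Theorem 1 completes the proof. $\square$

### A.6 Proof of Theorem 3(ii)

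Fix $p$ and $s=p(1-p)$. For a word $(B_l)$, set

$$S=\sum_l(B_l-p),\qquad Q=\sum_l(B_l-p)^2,\qquad D=|S|+\sqrt Q.$$

The likelihood ratio of $p+\lambda s$ to $p$ is $L_\lambda=\prod_l\{1+\lambda(B_l-p)\}$. For $|\lambda|\le1/2$, we have $-\lambda^2Q\le\log L_\lambda-\lambda S\le0$. If also $|\lambda|D\le1$, then $|\log L_\lambda|\le|\lambda|D\le1$, and therefore

$$|L_\lambda-1-\lambda S|\le2\lambda^2D^2.\tag{A.5}$$

Let $m$ be the largest integer with $8^m\le ns$, and put $a_j=\mu([p-2^{-j-1}s,p+2^{-j-1}s])$. We may assume that $m\ge1$ and $\|a\|^2=\sum_{j=1}^ma_j^2>0$. For $1\le j\le m$, define

$$\omega_j=\frac1{2m}+\frac{a_j^2}{2\|a\|^2},\qquad\pi_j=\tfrac12\left(\delta_{p+2^{-j}s}+\delta_{p-2^{-j}s}\right).$$

With $\kappa=1/(40\sqrt{ns})$, take

$$\pi=\frac12\delta_p+\frac12\sum_j\omega_j\pi_j,\qquad\eta=\kappa\sum_j2^j\sqrt{\omega_j}\,(\delta_p-\pi_j).$$

We have $\kappa2^j\le2^{-m/2}/40\le\sqrt{\omega_j}/4$. Since $\sum_j\omega_j=1$, this gives $|\eta|\le\pi/2$.

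It remains to check (2). Let $\bar L_j=(L_{2^{-j}}+L_{-2^{-j}})/2$. For every word,

$$\frac{\pi[w]}{p[w]}=\frac12\Big(1+\sum_j\omega_j\bar L_j\Big),\qquad\frac{\eta[w]}{p[w]}=\kappa\sum_j2^j\sqrt{\omega_j}\,(1-\bar L_j).$$

By (A.5), the indices with $2^j\ge D$ contribute at most $4D$ in absolute value to the last sum. Also $\sum_{2^j<D}2^j\le2D$. Hence

$$\frac{|\eta[w]|}{p[w]}\le\kappa\Big(6D+\sum_{j:\,2^j<D}2^j\sqrt{\omega_j}\,\bar L_j\Big).$$

Fix a tree with stopping time $N$. The Cauchy–Schwarz inequality gives

$$\chi^2_{\mathcal T}\le2\kappa^2\,\mathbb E_p\Big[36D_N^2+\sum_j4^j\,\bar L_j(N)\,\mathbb 1(D_N>2^j)\Big].\tag{A.6}$$

Let $\zeta_j$ be the first time at which $D>2^j$, and let $D^*=\max_{i\le N}D_i$. At time $\zeta_j$ we have $|S|\le2^j+1$, so $\bar L_j\le e^{3/2}<5$. Since $\bar L_j$ is a martingale under $p$, optional stopping gives

$$\mathbb E_p[\bar L_j(N)\,\mathbb 1(D_N>2^j)]\le\mathbb E_p[\bar L_j(\zeta_j)\,\mathbb 1(\zeta_j\le N)]\le5\,\mathbb P_p(D^*>2^j).$$

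As $\sum_{2^j<D^*}4^j\le\frac43(D^*)^2$, the right side of (A.6) is at most $86\kappa^2\,\mathbb E_p(D^*)^2$.

Wald's identities give $\mathbb E_pS_N^2=\mathbb E_pQ_N=s\,\mathbb E_pN$. Doob's inequality then gives $\mathbb E_p(D^*)^2\le9s\,\mathbb E_pN$. Finally $\mathbb E_pN\le2\ell_{\mathcal T}$, because $\pi\ge\delta_p/2$. Thus

$$\chi^2_{\mathcal T}\le1548\,\kappa^2s\,\ell_{\mathcal T}\le\ell_{\mathcal T}/n,$$

and the pair is admissible.

For $h=2^{-j}s$, concavity gives

$$2g(p)-g(p+h)-g(p-h)=\int(h-|t-p|)_+\,\mu(dt)\ge\frac{ha_j}2.$$

Therefore

$$\int g\,d\eta\ge\frac{\kappa s}4\sum_j\sqrt{\omega_j}\,a_j\ge\frac{\kappa s\,\|a\|}{4\sqrt2}.$$

Theorem 1 completes the proof. $\square$

### A.7 Proof of Corollary 1

Let $U_n$ be the supremum in Theorem 3(i). It is at most $\|\mu\|\sqrt{\log(en)}$. If $\mu$ has an atom, Theorem 3(ii) at that atom gives the matching lower bound, and Theorem 2 rules out least squares elicitability. For every $\delta\in(0,1)$,

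$$U_n\le\sqrt{\log(en)}\,\sup_p\mu([p-\delta,p+\delta])+\|\mu\|\sqrt{\log(e/\delta)}.$$

If $\mu$ has no atom, the supremum on the right tends to zero with $\delta$. This proves (i).

Under (3), integrating over level sets gives

$$U_n\le\|\mu\|+\int_1^{\log(en)}\frac{\sup_p\mu(\{t:|p-t|<e^{1-x}\})}{2\sqrt x}\,dx\le\|\mu\|+K\int_1^{\log(en)}x^{-1/2-\beta}\,dx.$$

Together with Theorems 2 and 3(i), this proves (ii).

For (iii), put $f(u)=\{\log(e/u)\}^{-\beta}$ with $f(0)=0$, and

$$J(t)=1+\operatorname{sign}(t-1/2)\,f(|t-1/2|).$$

This is a bounded spectrum. The ratio $f(u)/u$ decreases on $(0,1]$, so $f$ is subadditive and (3) holds with $K=2$. At $p=1/2$, the sum in Theorem 3(ii) is at least $C^{-1}\sum_{8^j\le n/4}j^{-2\beta}$. It has order $(\log n)^{1-2\beta}$ for $\beta<1/2$ and order $\log\log n$ for $\beta=1/2$. Theorem 2 gives the remaining claim. $\square$

### A.8 Proof of Theorem 4

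For $\tau\in[1/2,1)$, we have $1/2\le r(1-\tau)\le\log2$. The upper bounds for extremiles follow from Proposition 1 and Theorem 1, since $0\le Z\le1$, and $r\ge2$ when $\tau\ge3/4$.

For the lower bound, let $n\ge r$. Compare two populations in which all units are Bernoulli with a common parameter, equal to $p_0=1/(4r)$ or to $p_1=p_0+1/(4\sqrt{rn})$. The Kullback–Leibler divergence for $n$ draws is at most

$$\frac{n(p_1-p_0)^2}{p_0(1-p_0)}\le\frac13,$$

so the total variation distance is below $1/2$. On $[0,1/(2r)]$, the slope of $g_\tau^{\rm ex}$ is at least $r/2$. Hence $R_n\ge\sqrt{r/n}/16$.

For ES, put $t=1-\tau\le1/4$, so that $\mu=\delta_t/t$. Theorem 3(ii) at $p=t$ gives the lower bound, because $s\ge t/2$ and $ns\ge8$.

For the upper bound, let $k=\lceil1/(2t)\rceil$, so that $1/2\le kt\le3/4$. The ES of $F$ equals $\rho_{\tilde g}(F^k)$, where

$$\tilde g(u)=\min\left\{\frac{1-(1-u)^{1/k}}t,\ 1\right\}.$$

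The kink of $\tilde g$ is at $1-(1-t)^k\le3/4$. Before it, $\tilde g'$ increases and is at most $8$; after it, $\tilde g'=0$. So $\tilde g'$ has total variation at most $16$.

A draw from $F^k$ is the maximum of $k$ draws from $F$. With $n'=\lfloor n/k\rfloor\asymp nt$, Theorem 3(i) gives

$$R_n(g_\tau^{\rm ES})\le R_{n'}(\tilde g)\le C\sqrt{\log(en')/n'}.\qquad\square$$

### A.9 Proof of Theorem 5

For the upper bound, use (A.3) with $\psi=g$ and $n_0=1$. Now $\mathbb E_p\Delta_l^2\le CK^22^{-l}$. Mix the statistics $2^l\Delta_l$ with weights $2^{-l}$, for $0\le l\le m=\lceil\log_2n\rceil$. Then $b\le K/\sqrt n$ and $vc\le CK^2(m+1)^2$.

For the lower bound, let $d_1,d_2,\dots$ be independent and uniform on $\{-1,0,1\}$. Let $\pi$ be the law of

$$P=\frac12+\sum_{j\ge1}5^{-j}d_j\in[1/4,3/4].$$

Put $\phi(d)=2-3d^2$. Then $\mathbb E\phi(d_j)=\mathbb E[d_j\phi(d_j)]=0$ and $\mathbb E\phi(d_j)^2=2$.

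Two digit sequences that first differ at index $j$ give values of $P$ at least $5^{-j}/2$ apart. Hence

$$H(P)=\sum_{j\ge1}5^{-j}\phi(d_j)$$

is well defined and $8$-Lipschitz on the support of $\pi$, with $|H|\le1/2$. Set $H(0)=H(1)=0$ and interpolate linearly on the gaps. Then $g(p)=p+H(p)/8$ is a $2$-Lipschitz distortion.

Let $m=\lfloor\log_5\sqrt n\rfloor$ and $f(P)=\sum_{j\le m}5^j\phi(d_j)$. Take $\eta=\kappa f\pi$, with $\kappa>0$ to be chosen. We have

$$|f|\le3\sqrt n,\qquad\int g\,d\eta=\kappa m/4.$$

Toss a coin with parameter $P$, and let $w$ be the word at which a given tree stops. Then

$$\chi^2_{\mathcal T}=\kappa^2\,\mathbb E\big[\mathbb E(f(P)\mid w)^2\big].$$

This vanishes for the trivial tree, so suppose that $w$ is nonempty. Define $S$ and $D$ as in Section A.6, centered at the realized value $P$. Note that $D\ge1/4$.

Changing the digit $d_j$ to $d$ multiplies the likelihood by $L_{\lambda(d)}$, where

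$$\lambda(d)=\frac{5^{-j}(d-d_j)}{P(1-P)},\qquad|\lambda(d)|\le11\cdot5^{-j}.$$

Consequently

$$\mathbb E\big[\phi(d_j)\mid w,(d_i)_{i\ne j}\big]=\frac{\sum_d\phi(d)L_{\lambda(d)}}{\sum_dL_{\lambda(d)}}.$$

The denominator is at least one. If $5^{-j}D\le1/100$, then (A.5) applies. Its terms $1+\lambda(d)S$ are affine in $d$, so they cancel in the numerator. In every case, the ratio is therefore at most $C\min(1,25^{-j}D^2)$ in absolute value. Conditioning on $w$ and summing over $j$ gives

$$|\mathbb E(f(P)\mid w)|\le C\,\mathbb E\Big[\sum_{j\ge1}5^j\min(1,25^{-j}D^2)\ \Big|\ w\Big]\le C\,\mathbb E(D\mid w).$$

Jensen's inequality, followed by Wald's identities conditionally on $P$, yields

$$\chi^2_{\mathcal T}\le C\kappa^2\,\mathbb ED^2\le C\kappa^2\ell_{\mathcal T}.$$

So $(\pi,\eta)$ is admissible when $\kappa$ is a small universal multiple of $n^{-1/2}$. Theorem 1 gives $R_n(g)\ge\kappa m/16$, as required. $\square$

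### A.10 Proof of Proposition 2

Step 2 of Section A.3 uses only Bernoulli laws, for which $g(\mathbb E_FY)=\rho_g(F)$. This gives the lower bound.

For the upper bound, use a new uniform variable $U_i$ for each draw. The indicators $\mathbb 1(Y_i>U_i)$ are independent Bernoulli$(\mathbb E_FY)$ variables. Apply to them the coin surrogates of Step 3, and average as in Step 1. $\square$
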